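# RELAXATION AND LOCAL MAXIMA SELECTION

Claude

*Autonomous unpublished manuscript*

## A Short Proof of Their Equivalence

> ... it is an error to believe that rigor in the proof is the enemy of simplicity.
>
> David Hilbert, 1900

## 1. MOTIVATION

Relaxation labeling [1] repeatedly adjusts the certainties of competing labels in the light of their context. Local maxima selection just keeps the labels that are currently most certain. Zucker, Leclerc and Mohammed [2] gave two conditions, testable at a single iteration, under which relaxation converges to the answer that maxima selection gives at once. This paper contains a short proof of their Equivalence Theorem, including tied maxima and general means and norms. The source describes these two operators informally. They are taken here to be monotone, as the usual ones are; without monotonicity the statement is false (Sec. 3).

The idea is to scale the certainties at each node so that their maximum, rather than their sum, is 1. The present labeling and the selected labeling then become opposite corners of a box. The main hypothesis says that a non-maximal label, at its best corner, has less support than a maximal label at its worst. The comparison therefore holds throughout the box, and one induction gives both the stability of the ordering and the convergence, at a geometric rate.

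The ingredients have precedents. Following the ratio of two weights, and making a strict advantage uniform by compactness, is the classical way to eliminate dominated strategies in evolutionary games. It goes back to Akin, Nachbar, and Samuelson and Zhang (for a review, see [3]). Hirota [4] uses invariant boxes in log-ratio coordinates to certify the convergence of replicator dynamics to pure equilibria. In labeling theory, Pelillo [5] obtains a Liapunov function for symmetric arithmetic relaxation from the Baum–Eagon inequality, and shows without symmetry that strictly consistent labelings are local attractors. Zern, Zeilmann and Schnörr [6] derive stability and safe rounding criteria for the related assignment flow, using the spectrum of its Jacobian and estimates of its basins of attraction. These attraction results concern limits with one label per node, so they do not contain the Equivalence Theorem.

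The contribution here is the observation that the hypothesis of [2] is itself a comparison between the corners of an invariant box. The resulting proof needs no auxiliary lemma, Liapunov function, linearization or classification of fixed points. The original proof is deferred in [2] to a technical report. I have not been able to consult that report or the journal version, so I cannot offer a line-by-line comparison with them. I know of no other proof of the full theorem.

## 2. BACKGROUND

Each node $i$ of a finite network $I$ has a finite label set $\Lambda_i$ and a nonempty set $J_i$ of neighbours. A labeling assigns to each node a probability vector $p_i$ on $\Lambda_i$. The compatibilities $r_{ij}(\lambda,\lambda')$ lie in $[0,1]$, and $r_{ij}(\lambda)$ will denote the vector $(r_{ij}(\lambda,\lambda'))_{\lambda'\in\Lambda_j}$. Products, quotients and inequalities of vectors are taken coordinate by coordinate.

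A relaxation process is a sequence of labelings satisfying

$$
p_i^{k+1}(\lambda)=\frac{p_i^k(\lambda)\,Q_i^k(\lambda)}{\sum_{\eta\in\Lambda_i}p_i^k(\eta)\,Q_i^k(\eta)},
\tag{1}
$$

where the support for $\lambda$ is

$$
Q_i^k(\lambda)=\operatorname*{Mean}_{j\in J_i}\ \big\|r_{ij}(\lambda)\,p_j^k\big\|.
\tag{2}
$$

As in [2], the process is understood to be defined, that is, the denominators in (1) are nonzero.

The two operators are assumed to have the following properties.

**(N)** The norm is monotone: $0\le u\le v$ implies $\|u\|\le\|v\|$.

**(M)** Mean is a continuous nonnegative function of nonnegative arguments, and $\operatorname{Mean}u<\operatorname{Mean}v$ whenever $u_j<v_j$ for *every* $j$.

Property (N) holds for all weighted $\ell^q$ norms, $1\le q\le\infty$. Property (M) holds for all weighted power means, including the arithmetic, geometric and harmonic means (extended continuously to zero arguments). It also holds for the median, the minimum and the maximum, and for inhomogeneous means such as the logarithm of an average of exponentials. The customary arithmetic rule combines the $\ell^1$ norm with a weighted arithmetic mean.

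## 3. AN INVARIANT BOX AND THE EQUIVALENCE THEOREM

The labeling at a given iteration is *consistently ordered* if the set of maximal labels at each node stays the same at all later iterations. Number the iterations so that the one being tested, $k_C$ in [2], is $0$. At that iteration, let

- (i) $M_i$ be the set of maximal labels at node $i$;
- (ii) $N_i$ be the set of its other labels with positive certainty;
- (iii) $Z_i$ be the set of its labels with certainty zero;
- (iv) $e_i$ be the vector equal to 1 on $M_i$ and to 0 elsewhere.

A norm taken over $M_j$ alone is then written by inserting the factor $e_j$.

### Equivalence Theorem

*Suppose that a relaxation process, with operators satisfying* (N) *and* (M), *meets the conditions*

- (i) $\ \|r_{ij}(m)\,p_j^0\,e_j\|>\|r_{ij}(n)\,p_j^0\|\quad$ *for all* $m\in M_i,\ n\in N_i,\ j\in J_i$,
- (ii) $\ r_{ij}(m,\lambda')=r_{ij}(m',\lambda')\quad$ *for all* $m,m'\in M_i,\ \lambda'\in M_j\cup N_j,\ j\in J_i$

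*at every node $i$. Then*

- (a) *the labeling $p^0$ is consistently ordered, and*
- (b) *$p_i^k(\lambda)$ converges to $1/\#M_i$ if $\lambda\in M_i$, and to $0$ otherwise.*

**Proof.** Put $x_i^k=p_i^k/\max_\lambda p_i^k(\lambda)$, and consider the box

$$
B=\{x:\ e_i\le x_i\le x_i^0\ \text{ for all } i\}.
$$

It contains $x^0$. Each of its points equals 1 on $M_i$, is less than 1 on $N_i$, and vanishes on $Z_i$. For $x\in B$, write $Q_i(\lambda;x)$ for the support (2) at the labeling $p_j=x_j/\sum_\eta x_j(\eta)$. By (ii), $Q_i(m;x)$ is the same for all $m\in M_i$.

For $x\in B$, $m\in M_i$, $n\in N_i$ and $j\in J_i$,

$$
\|r_{ij}(n)\,x_j\|\ \le\ \|r_{ij}(n)\,x_j^0\|\ <\ \|r_{ij}(m)\,e_j\|\ \le\ \|r_{ij}(m)\,x_j\|.
\tag{3}
$$

The outer inequalities come from (N), and the middle one is (i) divided by $\max_\lambda p_j^0(\lambda)$. Dividing (3) by $\sum_\eta x_j(\eta)$ and applying (M) gives $Q_i(n;x)<Q_i(m;x)$. The finitely many ratios $Q_i(n;x)/Q_i(m;x)$ are thus continuous and less than 1 on the compact set $B$, so they have a common upper bound $\theta\in(0,1)$.

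Now suppose $x^k\in B$. At node $i$, the largest of the products $x_i^k(\lambda)Q_i^k(\lambda)$ is $Q_i^k(m)$, for any $m\in M_i$. It is positive because the denominator in (1) is. Hence (1) becomes

$$
x_i^{k+1}(\lambda)=x_i^k(\lambda)\,\frac{Q_i^k(\lambda)}{Q_i^k(m)}.
\tag{4}
$$

This leaves the coordinates on $M_i$ at 1 and those on $Z_i$ at 0, and multiplies those on $N_i$ by factors in $[0,\theta]$. By induction, $x^k\in B$ and $x_i^k(n)\le\theta^k$ for all $k$ and all $n\in N_i$. The first statement gives (a). Together they give $x_i^k\to e_i$, and so $p_i^k\to e_i/\#M_i$, which is (b). ∎

### Remarks on the operators

These remarks describe the scope of the theorem and are not used in its proof.

*An explicit rate.* If Mean is nondecreasing and homogeneous, as every power mean is, compactness is unnecessary. Take $\theta$ to be the largest ratio of the right side of (i) to its left side. The first term of (3) is then at most $\theta$ times the last, and this factor passes through Mean.

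*Continuity can be dropped from* (M). It served only to produce $\theta$. Fix $i,m,n$ and a point of $B$. By (3), there are numbers $u_j<v_j$ lying strictly between $\|r_{ij}(n)p_j\|$ and $\|r_{ij}(m)p_j\|$ for each $j$. They remain so on a neighbourhood of that point, where consequently

$$
Q_i(n;x)/Q_i(m;x)\le\operatorname{Mean}u/\operatorname{Mean}v<1 .
$$

Finitely many such neighbourhoods cover $B$, which again gives $\theta$.

*The theorem fails for every norm that violates* (N). Suppose $0\le u\le v$ and $\|u\|>\|v\|$. Since $u$ is a convex combination of the vectors $ve$, with $e$ ranging over 0–1 vectors, some such $e$ and some $c>1$ satisfy $\|ve\|>c\|v\|$. This $e$ has both zeros and ones.

Take two nodes, each the only neighbour of the other, so that no averaging occurs. Give both the same strictly positive initial vector $p$, with maximal labels exactly where $e=1$. Set $r(m)=\varepsilon v/p$ for the maximal labels and $r(n)=c\varepsilon v/p$ for the others, with $\varepsilon>0$ small enough to keep all entries in $[0,1]$. Conditions (i) and (ii) hold. Yet $Q^k(n)=cQ^k(m)>0$ at every iteration, so $p^k(n)/p^k(m)\to\infty$, and both (a) and (b) fail.

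*The mean must also be monotone.* Suppose $0\le u_j<v_j\le1$ for all $j$, but $\operatorname{Mean}u\ge\operatorname{Mean}v>0$, and use the $\ell^1$ norm. Give node $i$ two labels $m,n$, with certainties $2/3$ and $1/3$. Give each neighbour $j$ a single label, with $J_j=\{i\}$ and $r_{ji}\equiv1$. Put $r_{ij}(m)=v_j$ and $r_{ij}(n)=u_j$. Conditions (i) and (ii) hold, but $p_i^k(n)/p_i^k(m)$ never decreases, so (b) fails.
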